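# Every Finite Game Arises in Approximate λ-Policy Iteration with λ < 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the approximate λ-policy iteration method of Bertsekas and Ioffe, which fits a linear architecture to trajectories of the current policy. For every $\lambda<1$, we embed every finite game in a discounted problem with aggregated Q-factors, so that the policies at which the large-batch method is at rest are exactly the Nash equilibria.

It follows that approximating such a policy is hard for any algorithm. With $O(n)$ weights, horizon of order $n$, and tolerance of order $1/n$, it takes $2^{\Omega(n)}$ samples in the worst case for each fixed $\lambda<1$, whereas polynomially many suffice for $\lambda=1$. For a fixed discount factor, aggregation error $\delta$, and cells that are not too rarely visited, the tolerance at which the task becomes PPAD-hard is of order $(1-\lambda)\delta$.

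For general features and $\lambda<1$, we show that the method realizes every piecewise affine map whose pieces satisfy one necessary eigenvalue condition. As a result it can diverge under all nonsummable stepsizes in $(0,1]$, even for a fixed policy when the batch size is fixed, and with unit stepsize its convergence is undecidable.

## 1. INTRODUCTION

Consider a stochastic shortest path problem with finitely many states and a given initial distribution. Applying a control $u$ from the finite set $U(i)$ at state $i$ costs $g(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. With the remaining probability the process terminates. In all our problems, termination is certain under every policy. The cost-to-go is approximated by

$$\tilde J(i,r)=r(0)+\sum_{k=1}^K r(k)\phi_k(i), \tag{1.1}$$

and is taken to be $0$ after termination.

The *approximate λ-policy iteration method* of Bertsekas and Ioffe [BeI96] updates the weights as follows. Given $r_t$, it simulates a fresh batch of $M$ complete trajectories under the greedy policy, which minimizes $g(i,u)+\sum_jp_{ij}(u)\tilde J(j,r_t)$ at each state. Suppose that a trajectory has states $i_0,\dots,i_{N-1}$, costs $g_m$, and temporal differences $d_m=g_m+\tilde J(i_{m+1},r_t)-\tilde J(i_m,r_t)$. Then $i_s$ is assigned the target

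$$y_s=\tilde J(i_s,r_t)+\sum_{m=s}^{N-1}\lambda^{m-s}d_m=\sum_{m=s}^{N-1}\lambda^{m-s}\big(g_m+(1-\lambda)\tilde J(i_{m+1},r_t)\big), \tag{1.2}$$

where $0^0=1$. A least squares fit to all the targets in the batch gives a vector $\hat r_t$, and

$$r_{t+1}=r_t+\gamma_t(\hat r_t-r_t). \tag{1.3}$$

The basic method uses $\gamma_t=1$, and the optimistic method uses diminishing stepsizes. We call a deterministic stepsize sequence *admissible* if $0<\gamma_t\le1$ and $\sum_t\gamma_t=\infty$.

Bertsekas and Ioffe advocated $\lambda<1$ as a way to save samples, and they expected their method to be more robust than TD(λ). They left its convergence open, even for a fixed policy. For a fixed policy, convergence is known for TD(λ) [TsV97] and for a least squares method that retains all past data [NeB03], [BBN04].

Less is known when the policy changes. Policies may oscillate [BeT96], [Ber11], or settle on the worst policy [YoS20]. Gradient versions with $\lambda=0$ remain bounded [Gor01], although divergence has been reported in a continuous-state setting [FaA12]. With randomized policies, there always exists a policy that is consistent with its own approximate evaluation [DeV00], [PeP02], and under state aggregation such policies have good performance bounds [Van06]. They can be found by iteration when the policy is sufficiently insensitive to the weights [PeP03], a condition that generally excludes nearly greedy policies. It is natural to hope that a better iteration would find them in general.

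We show that no efficient method can do so in the worst case, because the task includes finding Nash equilibria. We need the following terminology. In a *game* with players $1,\dots,n$, player $k$ has a finite control set $U_k$ and a cost $c_k(u_1,\dots,u_n)\in[0,1]$. Let $\pi=(\pi_1,\dots,\pi_n)$ be a list of distributions on these sets. We write $c_k(v,\pi)$ for the expected cost of player $k$ when it uses $v$ and the others draw their controls independently from $\pi$. We call $\pi$ an *$\epsilon$-Nash equilibrium* if

$$\sum_v\pi_k(v)c_k(v,\pi)\le\min_v c_k(v,\pi)+\epsilon,\qquad\forall\ k.$$

The game has *order $h$* if it can be described by a family $E$ of *groups* of $h$ players, covering all the players, in the following way. Each $c_k$ is the average, over the groups $e$ containing $k$, of functions $c_{e,k}$ that take values in $[0,1]$ and depend only on the controls of the members of $e$. Every game has order $n$. Games of order 2 are known as polymatrix games.

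We will use three known results. The normalization of the costs in the first affects only the constant.

**Proposition 1:** There are constants $\epsilon_0,\epsilon_1>0$ for which the following are true.

(a) [Rub18] Finding an $\epsilon_0$-Nash equilibrium is PPAD-hard for games of order 2 in which each player has two controls and belongs to at most three groups.

(b) [Rub16], building on [Bab16]. Suppose that a randomized algorithm finds, with probability at least $2/3$, an $\epsilon_1$-Nash equilibrium of any $n$-player game with two controls per player. Then in the worst case it evaluates $(c_1,\dots,c_n)$ at $2^{\Omega(n)}$ points.

(c) [Min67] It is undecidable whether a two-counter machine started with empty counters halts.

In Section 2, for each $\lambda<1$, we embed an arbitrary game in a discounted problem with aggregated Q-factors. In Section 3, we derive computational and sample lower bounds for finding a self-consistent policy, and we contrast them with a polynomial bound for aggregation with $\lambda=1$. In Section 4, we determine which piecewise affine dynamics the method can have with general features and $\lambda<1$. In Section 5, we apply this result to the convergence questions of [BeI96].

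The embedding comes from taking literally the interpretation of $\lambda$ as a discount factor in [BeI96]. In Eq. (1.2), each decision discounts a cost according to its own distance from that cost. If the architecture cannot tell in which order the decisions are made, different decisions end up minimizing different objectives. This resembles the conflict between successive selves studied by Strotz [Str55], although here the discounting is geometric.

Our lower bounds concern the rest points of the method. They do not say that policies of low cost are hard to find by other means.

## 2. AGGREGATION AND GAMES

In this section and the next, the states are partitioned into *cells*. We denote by $k(i)$ the cell of state $i$. All states of cell $k$ have the same control set $U_k$. We apply the method to the chain of state-control pairs, with the architecture

$$\tilde Q(i,u,r)=r\big(k(i),u\big)$$

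in place of $\tilde J$. A *policy* $\pi$ assigns to each cell $k$ a distribution $\pi_k$ on $U_k$. It is *$\epsilon$-greedy for $r$* if

$$\sum_u\pi_k(u)r(k,u)\le\min_u r(k,u)+\epsilon,\qquad\forall\ k.$$

Let $J(\pi)$ be the expected total cost of $\pi$, and let $Q^\pi(i,u)$ be its Q-factors. Let $w_\pi(i)$ and $w_\pi(k)$ be the expected numbers of visits to state $i$ and cell $k$ in one trajectory.

**Assumption 1:** There are $\alpha\in(0,1)$ and $\nu>0$ such that $|g(i,u)|\le1$, $\sum_jp_{ij}(u)\le\alpha$, and $w_\pi(k)\ge\nu$ for all $i,u,k,\pi$.

Thus the problem is $\alpha$-discounted, with discounting represented by termination, and every cell is explored.

Let $G_\pi(i,u,r)$ be the expected target (1.2) of the pair $(i,u)$ when $\pi$ is followed afterwards, and define

$$(F_\pi r)(k,u)=\frac1{w_\pi(k)}\sum_{i:\,k(i)=k}w_\pi(i)\,G_\pi(i,u,r). \tag{2.1}$$

The least squares fit averages the targets observed for each pair $(k,u)$. Hence, when $\pi_k(u)>0$, Eq. (2.1) is the limit of the fit as $M\to\infty$. When $\pi_k(u)=0$, it is the further limit under vanishing exploration.

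By Eq. (1.2), $F_\pi$ is a maximum norm contraction of modulus

$$\beta=(1-\lambda)\sum_{m\ge0}\lambda^m\alpha^{m+1}=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}.$$

We denote its fixed point by $r^\pi$. This is also the TD(λ) solution for $\pi$. We call $\pi$ an *$\epsilon$-equilibrium* if it is $\epsilon$-greedy for $r^\pi$. Since $r^\pi$ is continuous in $\pi$, Kakutani's theorem shows that a $0$-equilibrium exists.

Any version of the method whose weights and policy have nearly come to rest has found such a policy. Indeed, if $\pi$ is $\eta$-greedy for $r$ and $\|F_\pi r-r\|_\infty\le\eta$, then $\|r-r^\pi\|_\infty\le\eta/(1-\beta)$, so $\pi$ is an equilibrium with tolerance $\eta+2\eta/(1-\beta)$. This includes Boltzmann policies of low temperature and greedy policies with a small exploration probability.

The following proposition is the basis of our lower bounds. It shows that the game played by the method, and the true cost of the resulting policies, can be prescribed independently.

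**Proposition 2:** Let $\lambda\in[0,1)$ and $\alpha\in(0,1)$. Consider a game of order $h\ge2$. For each group $e$, let $V_e$ be any function of the controls of its members with values in $[0,1]$, and let $V(\pi)$ be the average over the groups of the expected values of $V_e$.

There is a problem satisfying Assumption 1, with one cell for each player and one further cell with a single control, whose trajectories have at most $h+1$ stages, and which has the following properties.

(a) For every policy $\pi$, vector $r$, player $k$, and $v\in U_k$,

$$(F_\pi r)(k,v)=\kappa\,c_k(v,\pi)+b_k(\pi,r), \tag{2.2}$$

where $b_k(\pi,r)$ does not depend on $v$, and

$$\kappa=\frac{\alpha^h(1-\lambda^h)}{2(1+\alpha+\cdots+\alpha^{h-1})}. \tag{2.3}$$

(b) For every $\epsilon\ge0$, the $\kappa\epsilon$-equilibria of the problem are exactly the $\epsilon$-Nash equilibria of the game.

(c) For every $\pi$, we have $J(\pi)=\tfrac12\alpha^h(1-\lambda)V(\pi)$.

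**Proof:** List the members of each group as $k_1,\dots,k_h$, with indices taken modulo $h$. Initially, a group $e$ and an index $\sigma\in\{1,\dots,h\}$ are drawn uniformly. The members of $e$ then choose their controls in the order

$$k_{\sigma+1},\ k_{\sigma+2},\ \dots,\ k_{\sigma+h}=k_\sigma .$$

A final stage with a single control follows. The state records $e$, $\sigma$, and the controls chosen so far. Its cell is the player about to move, or the extra cell in the final stage. After each of the first $h$ stages the process continues with probability $\alpha$, and after the final stage it terminates.

Let $\bar c_e$ be the average of $c_{e,k}$ over $k\in e$. Only two stages have nonzero cost. The stage of the last player costs

$$\frac\alpha2\Big(c_{e,k_\sigma}-\lambda c_{e,k_{\sigma+1}}-\lambda(V_e-\bar c_e)\Big), \tag{2.4}$$

and the final stage costs

$$\frac12(V_e-\bar c_e). \tag{2.5}$$

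All the functions are evaluated at the controls chosen. Both costs lie in $[-1,1]$. The extra cell is visited with probability $\alpha^h$. If player $k$ belongs to $n_k$ groups, then under every policy

$$w_\pi(k)=\frac{n_k(1+\alpha+\cdots+\alpha^{h-1})}{h|E|}. \tag{2.6}$$

Hence Assumption 1 holds.

(a) The target (1.2) consists of terms involving $r$ and terms involving costs. Given $e$ and $\sigma$, the cells that follow player $k$, the probabilities of reaching them, and the controls used there do not depend on $v$. The terms involving $r$ therefore contribute only to $b_k(\pi,r)$.

For the cost terms, fix a group $e$ in which $k=k_j$. Let $C_m$ be the expected value of $c_{e,k_m}$ when player $k$ uses $v$ and the other members draw their controls from $\pi$. This number does not depend on the order of play, and $C_{j+h}=C_j$.

Suppose that $\sigma=j+d$, where $0\le d<h$. Then $d$ players move after $k$, and the turn of $k$ is reached with probability $\alpha^{h-1-d}$. In the expected target, the cost (2.4) has weight $(\alpha\lambda)^d$ and the cost (2.5) has weight $(\alpha\lambda)^{d+1}$. The terms in $V_e-\bar c_e$ cancel, leaving

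$$(\alpha\lambda)^d\,\frac\alpha2\,(C_{j+d}-\lambda C_{j+d+1}).$$

The contribution of the group $e$ to the sum in Eq. (2.1) is thus

$$\frac{\alpha^h}{2h|E|}\sum_{d=0}^{h-1}\lambda^d(C_{j+d}-\lambda C_{j+d+1})=\frac{\alpha^h(1-\lambda^h)}{2h|E|}\,C_j .$$

The costs of all the other players have dropped out. Adding over the groups containing $k$ and dividing by Eq. (2.6), we obtain Eq. (2.2).

(b) Apply part (a) with $r=r^\pi$. Within cell $k$, the numbers $r^\pi(k,v)$ and $\kappa c_k(v,\pi)$ differ by a constant. The extra cell imposes no condition, since it has only one control.

(c) Averaging the costs (2.4) and (2.5) over $\sigma$, we see that the expected cost given $e$ is the expected value of

$$\frac{\alpha^h}2\Big((1-\lambda)\bar c_e-\lambda(V_e-\bar c_e)+(V_e-\bar c_e)\Big)=\frac{\alpha^h(1-\lambda)}2V_e .$$

**Q.E.D.**

Equation (2.2) holds for every $r$, so it also identifies the dynamics in the large-batch limit (2.1). With greedy policies and $\gamma_t=1$, the method performs simultaneous best responses in the game. With $\gamma_t=1/(t+1)$, it performs fictitious play. We may also take $r$ to be independent of the control. This shows that the λ-weighted advantage estimates of actor-critic methods [SML16] have mean $\kappa c_k(v,\pi)$, up to a term independent of $v$, for any critic that sees only the cell.

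In particular, aggregation places no restriction on the shape of a learning curve. Let $v_0,\dots,v_{T-1}\in[0,1]$ be given, with $T\ge2$. Form two teams of $\lceil\log_2T\rceil$ players with binary controls, so that each team encodes an integer. When the other team encodes $m$, give a player cost $0$ if its control equals the corresponding bit of $\min\{m+1,T-1\}$, and cost $1$ otherwise. Let $V=v_m$ when the first team encodes $m<T$, and $V=0$ otherwise. If both teams start at $0$, the basic method generates policies whose costs are proportional to $v_0,\dots,v_{T-1}$.

## 3. THE DIFFICULTY OF REACHING AN EQUILIBRIUM

We measure the quality of a partition by its *aggregation error*. This is the largest value of $|Q^\pi(i,u)-Q^\pi(j,u)|$ over all policies $\pi$, controls $u$, and states $i,j$ in a common cell.

**Proposition 3:** Let $\lambda\in[0,1)$.

(a) Suppose that $\lambda$, $\alpha\in(0,1)$, and $\delta\in(0,1]$ are fixed and rational. Finding an $\epsilon$-equilibrium with

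$$\epsilon=\frac{\epsilon_0\alpha^2}{12}(1-\lambda)\delta$$

is PPAD-hard. This is so for explicitly given problems satisfying Assumption 1 with $n+1$ cells, $O(n)$ states, $1/\nu=O(n)$, at most two controls per state, at most three stages, and aggregation error at most $\delta$.

(b) For each $n\ge2$, there is a family of problems with $2n+1$ weights and exponentially many states, satisfying Assumption 1 with $\alpha=1-1/n$ and $\nu=1/4$, that has the following property. Any algorithm that finds, with probability at least $2/3$, an $\epsilon$-equilibrium with

$$\epsilon=\frac{\epsilon_1(1-\lambda^n)}{8n}$$

must observe $2^{\Omega(n)}$ transitions in the worst case. This holds even if it knows the transition probabilities, can simulate any state-control pair, and has unlimited computation.

**Proof:** We use Prop. 2 with $V_e=\bar c_e$.

(a) Start from a game as in Prop. 1(a), so that $h=2$ and $|E|\le3n/2$. The problem has $14|E|$ states, and we may take $\nu=\min\{1/(3n),\alpha^2\}$. Its Q-factors are at most $3/2$ in absolute value.

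Multiply all costs by $\delta/3$. The aggregation error is then at most $\delta$, and the coefficient $\kappa$ in Eq. (2.2) is replaced by

$$\frac\delta3\cdot\frac{\alpha^2(1-\lambda^2)}{2(1+\alpha)}\ge\frac{\alpha^2(1-\lambda)\delta}{12}.$$

Hence every $\epsilon$-equilibrium is an $\epsilon_0$-Nash equilibrium.

(b) Start from an arbitrary $n$-player game with two controls per player, viewed as a single group with $h=n$. We have $1/4\le\alpha^n\le1/2$. By Eq. (2.6), each player's cell has $w_\pi(k)=1-\alpha^n$, so we may take $\nu=1/4$. By Eq. (2.3), $\kappa\ge(1-\lambda^n)/(8n)$, so every $\epsilon$-equilibrium is an $\epsilon_1$-Nash equilibrium.

The states, cells, and transition probabilities do not depend on the game. The cost of any one transition can be computed from one evaluation of $(c_1,\dots,c_n)$. The result follows from Prop. 1(b). **Q.E.D.**

Part (a) also covers *chattering* of the optimistic method, where the weights settle while the policies keep changing [BeT96]. Suppose that $\pi^1,\dots,\pi^L$ are all $\eta$-greedy for $r$, and that some convex combination of the vectors $F_{\pi^j}r$ is within $\eta$ of $r$ in the maximum norm. In a game of order 2, $c_k(v,\pi)$ is affine in $\pi$. By Eq. (2.2), the same convex combination of the policies is then a $3\eta$-equilibrium.

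We next show that these difficulties are caused by $\lambda<1$. For $\lambda=1$, the equilibria are the stationary points of the single objective $J$. This fact is known [JSJ95], [Rus23], [TOC23], and the algorithm below is essentially the conservative policy iteration of [KaL02]. We include the proof to make the comparison quantitative.

**Proposition 4:** Let Assumption 1 hold. Let $K$ be the number of weights, let $\delta$ be the aggregation error, and let $H=1/(1-\alpha)$. For any $\epsilon,\rho\in(0,1)$, there is a simulation-based algorithm that, with probability at least $1-\rho$, returns a policy that is an equilibrium with tolerance

$$\epsilon+\frac{2\alpha}{1-\alpha}(1-\lambda)\delta$$

for every $\lambda\in[0,1]$. Its numbers of transitions and operations are polynomial in $K$, $H$, $1/\nu$, $1/\epsilon$, and $\log(1/\rho)$.

**Proof:** Fix $\pi$, and define

$$D(k,u)=\sum_{i:\,k(i)=k}w_\pi(i)Q^\pi(i,u),\qquad \bar r(k,u)=\frac{D(k,u)}{w_\pi(k)}.$$

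Then $\bar r$ is the fixed point for $\lambda=1$, and $|\bar r(k(i),u)-Q^\pi(i,u)|\le\delta$.

If the architecture is replaced by $Q^\pi$ in Eq. (1.2), the temporal differences have mean zero, and the expected target is $Q^\pi$. Therefore

$$|G_\pi(i,u,r^\pi)-Q^\pi(i,u)|\le\beta\big(\|r^\pi-\bar r\|_\infty+\delta\big).$$

Averaging over a cell shows that $\|r^\pi-\bar r\|_\infty$ is bounded by the same right-hand side, so

$$\|r^\pi-\bar r\|_\infty\le\frac{\beta\delta}{1-\beta}=\frac{\alpha(1-\lambda)\delta}{1-\alpha}.$$

It is thus enough to find a $\pi$ that is $\epsilon$-greedy for $\bar r$. Since $w_\pi(k)\ge\nu$, it is enough that for every policy $\mu$,

$$\Gamma(\mu):=\sum_{k,u}\big(\pi_k(u)-\mu_k(u)\big)D(k,u)\le\nu\epsilon. \tag{3.1}$$

Let $\pi^+=(1-\gamma)\pi+\gamma\mu$. The standard formula for the difference of two policy costs gives

$$J(\pi^+)-J(\pi)=\gamma\sum_iw_{\pi^+}(i)\sum_u\big(\mu_{k(i)}(u)-\pi_{k(i)}(u)\big)Q^\pi(i,u).$$

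The inner sum is at most $2H$ in absolute value. Let $P_\pi$ be the transition matrix of $\pi$, and view the state visit counts as row vectors. Then

$$w_{\pi^+}-w_\pi=w_\pi(P_{\pi^+}-P_\pi)(I-P_{\pi^+})^{-1},$$

so $\|w_{\pi^+}-w_\pi\|_1\le2\gamma H^2$. Consequently,

$$J(\pi^+)-J(\pi)\le-\gamma\Gamma(\mu)+4\gamma^2H^3. \tag{3.2}$$

At each iteration, the algorithm estimates all the $D(k,u)$ within $\eta=\nu\epsilon/(8K)$. This determines every $\Gamma(\mu)$ within $\nu\epsilon/4$. It chooses $\mu$ to be greedy for the estimates. If the estimate of $\Gamma(\mu)$ is at most $3\nu\epsilon/4$, it stops, and Eq. (3.1) holds for all policies.

Otherwise $\Gamma(\mu)\ge\nu\epsilon/2$, and the algorithm moves to $\pi^+$ with $\gamma=\nu\epsilon/(16H^3)$. By Eq. (3.2), the cost decreases by at least $\nu^2\epsilon^2/(64H^3)$. Since $|J|\le H$, this happens at most $128H^4/(\nu\epsilon)^2$ times.

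It remains to estimate $D$. Let $L$ be the smallest positive integer with $2H^2\alpha^L\le\eta/2$. Draw $s$ uniformly from $\{0,\dots,L-1\}$ and follow $\pi$, except that the control at stage $s$ is chosen uniformly. If stage $s$ is reached with cell $k$ and control $u$, record for $(k,u)$ the total cost of stages $s,\dots,s+L-1$, multiplied by $L|U_k|$. Record zero in all other cases.

These samples are bounded by $KL^2$. Each of the two truncations contributes a bias of at most $H^2\alpha^L$. By Hoeffding's inequality and a union bound, polynomially many samples give the required accuracy at all iterations. **Q.E.D.**

For fixed $\alpha$ and polynomially bounded $1/\nu$, Props. 3(a) and 4 determine the efficiently attainable tolerance up to a constant factor: unless all problems in PPAD can be solved in randomized polynomial time, it is of order $(1-\lambda)\delta$.

The separation in Prop. 3(b) needs no complexity assumption. On the same problems and at the same tolerance, an equilibrium for $\lambda=1$ takes polynomially many samples. Thus a smaller $\lambda$ may reduce the variance of each policy evaluation and still make a self-consistent policy exponentially more expensive to find.

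## 4. GENERAL LINEAR ARCHITECTURES

We now return to the iteration (1.1)–(1.3), with finite batches, and we drop Assumption 1. Ties in the greedy policy are resolved in favor of the first control. We write $x=(r(1),\dots,r(K))$ for the weights other than the offset, and we use a prime for transposition.

A *piecewise affine map* $\Psi$ on $\mathbb R^K$ is given by a finite binary tree. Each internal node carries a test $a'x+a_0\le0$. Each leaf $\ell$ carries a matrix $A_\ell$ and a vector $b_\ell$, and $\Psi(x)=A_\ell x+b_\ell$ when the tests lead from $x$ to $\ell$. We also introduce the disk

$$\mathcal D_\lambda=\{z\in\mathbb C:\ |(1+\lambda)z-\lambda|<1\},$$

which contains $[0,1)$ when $\lambda<1$. The function $f(z)=(1-\lambda)z/(1-\lambda z)$ maps the open unit disk bijectively onto $\mathcal D_\lambda$, because

$$(1+\lambda)f(z)-\lambda=\frac{z-\lambda}{1-\lambda z}. \tag{4.1}$$

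Part (a) of the next proposition is a finite-sample form of the familiar on-policy contraction property [TsV97]. Part (b) shows that the method obeys no other constraint.

**Proposition 5:** Let $\lambda\in[0,1)$.

(a) Fix a batch of complete trajectories for which the least squares solution is unique. Then $\hat r_t$ is an affine function of $r_t$, and its matrix has all its eigenvalues in $\mathcal D_\lambda$.

(b) Let $\Psi$ be a piecewise affine map such that every $A_\ell$ has all its eigenvalues in $\mathcal D_\lambda$, and assign any number $v_\ell$ to each leaf. There is a deterministic acyclic problem, with one initial state and an architecture (1.1), such that for every batch size the least squares solution is unique and

$$\hat x_t=\Psi(x_t).$$

Its trajectories correspond to the leaves, and trajectory $\ell$ has total cost $v_\ell$. The greedy policy follows the trajectory of the leaf reached by $x_t$. If $\lambda$ and the data are rational, the problem can be taken rational and can be constructed by an algorithm.

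The main step is to build a trajectory with a prescribed update matrix. For a sequence $X=(\varphi_0,\dots,\varphi_{N-1})$ of vectors in $\mathbb R^K$, let

$$B(X)=\sum_s\varphi_s\varphi_s',\qquad C(X)=(1-\lambda)\sum_{s<m}\lambda^{m-s-1}\varphi_s\varphi_m'.$$

We call $X$ *balanced* if

$$\sum_s\varphi_s=0,\qquad\sum_s\lambda^{N-1-s}\varphi_s=0. \tag{4.2}$$

**Lemma 1:** Let $\lambda\in[0,1)$, let $P$ be a nonempty finite sequence of vectors, and let $A$ have all its eigenvalues in $\mathcal D_\lambda$. There are balanced sequences $\bar P$ and $Y$ such that $\bar P$ begins with $P$, $B(Y)$ is positive definite, and the concatenation $X=(\bar P,Y,0)$ is balanced and satisfies

$$C(X)=B(X)A .$$

If $\lambda$, $P$, and $A$ are rational, $X$ can be taken rational.

**Proof:** For sequences $X=(\varphi_s)$ of length $N$ and $Y=(\psi_m)$, we have

$$C(X,Y)=C(X)+C(Y)+(1-\lambda)\Big(\sum_s\lambda^{N-1-s}\varphi_s\Big)\Big(\sum_m\lambda^m\psi_m\Big)'. \tag{4.3}$$

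Thus the pair $(B,C)$ is additive under concatenation of balanced sequences. Such a concatenation is again balanced. Furthermore, any $X$ of length $N$ has the balanced extension

$$\bar X=(X,\,-\lambda^NX,\,-X,\,\lambda^NX).$$

Let $\mathcal K$ be the set of pairs $(B(X),C(X))$ with $X$ balanced. In the rational case, we allow only rational $X$. This set is closed under addition and under multiplication by positive scalars, taken rational in the rational case. Indeed, scaling $X$ scales the pair quadratically, and $pq$ copies of $X/q$ multiply it by $p/q$.

Let $\mathcal O$ be the set of pairs $(B,Bf(Z))$ such that $Z$ has spectral radius less than 1, and both $B$ and $B-Z'BZ$ are symmetric positive definite. The matrix $Z$ is recovered continuously from a pair $(B,C)$ as $f^{-1}(B^{-1}C)$. Hence $\mathcal O$ is an open cone in the space of pairs with symmetric first component.

We first show that $\mathcal O$ lies in the closure of $\mathcal K$. Given a pair in $\mathcal O$, write $B-Z'BZ=\sum_jq_jq_j'$. Then

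$$B=\sum_jB_j,\qquad\text{where}\quad B_j=\sum_{s\ge0}(Z')^sq_jq_j'Z^s .$$

Let $X_N=(q_j,Z'q_j,\dots,(Z')^{N-1}q_j)$. Since $f(Z)=(1-\lambda)\sum_{m\ge1}\lambda^{m-1}Z^m$, the pair of $X_N$ converges to $(B_j,B_jf(Z))$. By Eq. (4.3) and the fact $\lambda^N\to0$, the pair of $\bar X_N$ converges to twice this limit. In the rational case we approximate $X_N$ by a rational sequence before extending it. The closure of $\mathcal K$ is a convex cone, so adding over $j$ proves the claim.

Now take any point of $\mathcal O$, rational in the rational case. It lies in the interior of a full-dimensional simplex contained in $\mathcal O$. We can move the vertices slightly so that they belong to $\mathcal K$ while the point remains in the interior. Its barycentric coordinates are positive, and are rational in the rational case. Therefore the point itself belongs to $\mathcal K$.

Finally, let $Z=f^{-1}(A)$, and let $B_0=\sum_{s\ge0}(Z')^sZ^s$ be the unique solution of $B_0-Z'B_0Z=I$. Both are rational in the rational case, and $(B_0,B_0A)\in\mathcal O$. Since $\mathcal O$ is an open cone, for a large integer $\tau$ we have

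$$\big(\tau B_0-B(\bar P),\ \tau B_0A-C(\bar P)\big)\in\mathcal O .$$

This pair equals $(B(Y),C(Y))$ for some balanced $Y$. By additivity, $X=(\bar P,Y,0)$ has the pair $(\tau B_0,\tau B_0A)$. **Q.E.D.**

**Proof of Prop. 5:** (a) Let $\Phi$ have one row for each visit in the batch, containing the features of that visit, including the constant feature. Let $S$ be the matrix that replaces each entry of a vector by the next entry of the same trajectory, or by zero at the end. Then $S$ is nilpotent and has Euclidean norm at most 1. By Eq. (1.2), the update matrix is $(\Phi'\Phi)^{-1}\Phi'f(S)\Phi$. Each of its eigenvalues equals $\xi^*f(S)\xi$ for some complex unit vector $\xi$ in the range of $\Phi$.

Let $W=(S-\lambda I)(I-\lambda S)^{-1}$. For every $y$,

$$\|(I-\lambda S)y\|^2-\|(S-\lambda I)y\|^2=(1-\lambda^2)\big(\|y\|^2-\|Sy\|^2\big)\ge0 .$$

Hence $|\xi^*W\xi|\le1$ for every unit vector $\xi$. Equality would make $\xi$ an eigenvector of $W$ with an eigenvalue of modulus 1, but the only eigenvalue of $W$ is $-\lambda$. By Eq. (4.1),

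$$\xi^*f(S)\xi\in\mathcal D_\lambda\qquad\text{whenever }\|\xi\|=1. \tag{4.4}$$

(b) Introduce a state for each node of the tree. The root is the initial state and has feature vector $0$. A node with test $a'x+a_0\le0$ has two controls. The first costs $a_0$ and leads to the child for a true test, which is given feature vector $a$. The second costs $0$ and leads to the other child, which is given feature vector $0$. The offset cancels when the two controls are compared, so the greedy policy carries out the test.

For a leaf $\ell$, let $P$ be the sequence of feature vectors from the root to $\ell$. Apply Lemma 1 with $A=A_\ell$. Attach to $\ell$ a chain of single-control states ending in termination, so that the whole trajectory has the feature sequence $X=(\bar P,Y,0)$.

Along this trajectory, let $z_s=\sum_{m\ge s}\lambda^{m-s}g_m$. The targets are

$$y_s=z_s+(1-\lambda^{N-1-s})\,r_t(0)+(1-\lambda)\sum_{m>s}\lambda^{m-s-1}\varphi_m'x_t .$$

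By Eq. (4.2), the normal equations separate into

$$B(X)\hat x_t=C(X)x_t+\sum_sz_s\varphi_s,\qquad \hat r_t(0)=\frac1N\sum_sy_s. \tag{4.5}$$

They have a unique solution, since $B(X)$ is positive definite.

The costs from the leaf onward are still free. Equivalently, we may choose the corresponding $z_s$ and set $g_s=z_s-\lambda z_{s+1}$, with $z_N=0$. We do this in three steps.

1. Put $z_s=0$ at the leaf and on the rest of $\bar P$. This also fixes $z_s$ at the internal nodes.
2. Choose $z_s$ on $Y$ so that $\sum_sz_s\varphi_s=B(X)b_\ell$. This is possible because the vectors of $Y$ span $\mathbb R^K$. Equation (4.5) then gives $\hat x_t=A_\ell x_t+b_\ell$.
3. Choose $z_s$ at the last state so that the total cost $z_0+(1-\lambda)\sum_{s\ge1}z_s$ equals $v_\ell$. This does not affect $\hat x_t$, because the last feature vector is $0$.

In the rational case, a suitable $Y$ can be found by enumeration, and the remaining steps solve rational linear equations. **Q.E.D.**

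Note that in Eq. (4.5), the coefficient of $r_t(0)$ in $\hat r_t(0)$ lies in $[0,1)$. Thus, with unit stepsize, the offset converges once the trajectory and $x_t$ stop changing.

## 5. APPLICATION TO THE CONVERGENCE QUESTION

Switching among stable linear maps can produce instability, and piecewise affine maps can simulate machines (see e.g., [KCG94]). Proposition 5 transfers both phenomena to the method.

**Proposition 6:** Let $\lambda\in[0,1)$.

(a) There is a deterministic problem with $K=2$ on which $\|x_t\|\to\infty$ for every initial vector, batch size, and admissible stepsize sequence. On this problem the basic method converges whenever the policy is held fixed.

(b) For every batch size $M$, there is a problem with a single policy, zero costs, and $K=2$, on which $\|x_t\|\to\infty$ with probability 1. This holds for every admissible stepsize sequence and every $x_0$ with positive components.

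(c) Let $\lambda$ be rational, $\gamma_t=1$, and $r_0=0$. For rational deterministic acyclic problems with $K=9$, no algorithm can distinguish between the following two cases:

- The weights converge, and the generated policies are eventually optimal from the initial state.
- The weights are unbounded, and every generated policy has the largest possible cost from the initial state.

**Proof:** (a) Apply Prop. 5(b) to

$$\Psi(x)=\begin{cases}\big(0,\ 4|x(1)|+1\big)&\text{if }|x(1)|\ge|x(2)|,\\ \big(4|x(2)|+1,\ 0\big)&\text{otherwise.}\end{cases}$$

Every piece has $A_\ell^2=0$. For a fixed policy and unit stepsize, $x_t$ is therefore constant after two iterations, and the offset converges.

Under greedy policies, let $\sigma_t=x_t(1)+x_t(2)$. The components of $\Psi(x_t)$ add to at least $2|\sigma_t|+1$. Hence $\sigma_{t+1}\ge\sigma_t+\gamma_t(|\sigma_t|+1)$, and $\sigma_t\to\infty$.

(b) Let

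$$A_1=\begin{pmatrix}1/2&1/4096\\256&1/2\end{pmatrix},\qquad A_2=A_1'.$$

Both matrices have eigenvalues $1/4$ and $3/4$. By Lemma 1, there are balanced sequences $X_1,X_2$ with $B_j=B(X_j)$ positive definite and $C(X_j)=B_jA_j$. The problem consists of two disjoint cost-free chains, with feature sequences $\theta X_1$ and $X_2$. The first chain is entered with probability $1/(2M)$.

If it occurs $m$ times in a batch, the normal equations give $\hat x_t=A^{(m)}x_t$, where

$$A^{(m)}=\big(m\theta^2B_1+(M-m)B_2\big)^{-1}\big(m\theta^2B_1A_1+(M-m)B_2A_2\big).$$

We have $A^{(0)}=A_2$. For $m\ge1$, $A^{(m)}\to A_1$ as $\theta\to\infty$, so we can fix $\theta$ such that $A^{(m)}\ge A_1/2$ entrywise for $m=1,\dots,M$. The probability that $m\ge1$ lies in $[1/3,1/2]$.

The components of $x_t$ remain positive. Let $\sigma_t$ be their sum, and let $\hat\sigma_t$ be the corresponding sum for $\hat x_t$. We always have $\hat\sigma_t\ge\sigma_t/4$. With conditional probability at least $1/3$, the large entry of the matrix multiplies a larger component of $x_t$, and then $\hat\sigma_t\ge64\sigma_t$. Let $\zeta_t=3$ on this event and $\zeta_t=-1$ otherwise. By concavity of the logarithm,

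$$\log_4\sigma_{t+1}\ge\log_4\sigma_t+\gamma_t\zeta_t .$$

The $\zeta_t$ are bounded and have conditional mean at least $1/3$. Also $\sum_t\gamma_t^2/(\gamma_0+\cdots+\gamma_t)^2<\infty$, because $\gamma_t\le1$. The strong law for martingales gives, with probability 1,

$$\liminf_{T\to\infty}\frac{\sum_{t\le T}\gamma_t\zeta_t}{\sum_{t\le T}\gamma_t}\ge\frac13 .$$

Thus $\sigma_t\to\infty$.

(c) Represent a configuration of a two-counter machine by a vector in $\mathbb R^4$, consisting of the instruction number, the two counters, and the elapsed time. Number the instructions so that the initial configuration is $0$. One step of the machine is then a rational piecewise affine map $\Theta$.

For $x=(\xi,\chi,s)\in\mathbb R^4\times\mathbb R^4\times\mathbb R$, define

$$\Psi(x)=\begin{cases}\big(0,\Theta(\xi),1\big)&\text{if }s\le1/2,\\ \big(\Theta(\chi),0,0\big)&\text{otherwise,}\end{cases}$$

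with one exception. If the register being read contains the halting instruction, let $\Psi(x)=(\bar\xi,0,0)$, where $\bar\xi$ is a fixed halting configuration. Assign cost $0$ to these exceptional leaves and cost $1$ to the others.

Every piece has $A_\ell^2=0$, so Prop. 5(b) applies. The iterates reproduce the run of the machine, alternating between the two registers. If the machine halts, $x_t$ is eventually constant, the offset converges, and the cost is eventually $0$. If it does not halt, the elapsed time is unbounded and the cost is always $1$. The result follows from Prop. 1(c). **Q.E.D.**

Part (b) answers the fixed-policy question of [BeI96] in the negative, for the method as it was proposed there. The problem depends on $M$, so there is no conflict with the convergence results for methods that accumulate data [NeB03], [BBN04].

The comparison with TD(λ) is also instructive. When TD(λ) updates the weights after each trajectory, its iteration is $r_{t+1}=r_t+\gamma_t\Phi'(y-\Phi r_t)$. Each problem above has finitely many trajectories, and each trajectory has a matrix $\Phi$ of full column rank. Every point of $\mathcal D_\lambda$ has real part less than 1, so Eq. (4.4) yields constants $\eta,c>0$ with

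$$\|r_{t+1}\|^2\le(1-\eta\gamma_t+c\gamma_t^2)\|r_t\|^2+c\gamma_t .$$

Thus TD(λ) with $\gamma_t\to0$ remains bounded on these problems, in agreement with [Gor01]. The instability comes from the least squares rescaling, which changes from one batch to the next.

Finally, our examples are worst-case constructions. They show that a rise and subsequent fall in performance, such as the one reported for tetris in [BeI96], can occur in a correct implementation with no simulation noise. They do not identify the cause in those particular experiments, which Scherrer [Sch13] has attributed to a detail of the implementation.
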